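# REPRESENTATION OF AUTOMATA BY TEXTS: A CLASSIFICATION BY TRANSITION GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which conditions on the unlabelled transition graph allow deterministic finite automata over a fixed alphabet of at least two letters to be represented by finite positive samples. Self arcs and multiple arcs are ignored, and the final states are joined to an end node. For every class of rooted digraphs closed under topological minors, we determine whether a representation system exists. If the class is decidable, we also determine whether some system tolerates additional positive samples. In particular, automata of bounded in-degree with boundedly many final states are identifiable from text. For classes of undirected graphs closed under topological minors, and at least three letters, a tolerant system with polynomial samples exists exactly when a fan and a comb are excluded.

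## 1. Representation systems

A finite sample of a language can serve as a name for it. Haraguchi and Iimori [10] expressed this by the diagram

$$\mathbf{C}\ \underset{g}{\overset{f}{\rightleftarrows}}\ D^{+},$$

where **C** is a class of regular languages and $D^+$ is the class of finite sets of words. A finite subset of a language is called a *text* of it. They showed that the class of all regular languages has no such representation. The infinite regular languages have one by a coding, and the *stem automata*, which consist of a path and backward arcs, have one that displays their structure. They also noted that their last system lacks a property of Gold's system for signed samples [8], whose decoder remains correct when the sample is enlarged.

Stem automata are defined by the form of the graph alone. In this they differ from the standard classes later found to be identifiable from text, such as those of Angluin [3] and Fernau [6], which restrict the labels. We therefore ask which forms of graphs permit a representation, when Gold's property can be obtained, and how large the texts must be.

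Fix an alphabet $\Sigma$ of $k\ge2$ letters. An *automaton* is a deterministic finite automaton, possibly with missing transitions, in which every state lies on an accepting run. We add a node *end* and an arc labelled $\#$ from each final state to *end*. The least number of states of an automaton for $x$ is denoted by $n(x)$. We write $\lambda$ for the empty word, $\partial_u x=\{v: uv\in x\}$, and $\|D\|=\sum_{w\in D}(|w|+1)$.

DEFINITION 1. A *representation system* (R.S.) of **C** is a pair of recursive functions $f,g$ such that $f(x)$ is a text of $x$ and $g(f(x))=x$ for all $x\in\mathbf C$. It is a *Gold system* if $g(D)=x$ for every finite $D$ with $f(x)\subseteq D\subseteq x$. Its *size* is the function

$$s(n)=\max\{\|f(x)\|: x\in\mathbf C,\ n(x)\le n\}.$$

Languages are given by automata, and $f$ depends only on the language. On inputs not covered by the definition, $g$ may return any automaton. The decoder of a Gold system, applied to the words seen so far, identifies **C** in the limit from positive data [7].

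DEFINITION 2. A *shape* is a finite digraph without self arcs or multiple arcs, with two distinct nodes *root* and *end*. No arc leaves *end*, and every node lies on a walk from *root* to *end*. The shape of an automaton is obtained by forgetting labels, self arcs and multiplicities.

We write $H\preceq H'$ if a subdivision of $H$ is a subgraph of $H'$ with the same *root* and *end*. A class $\mathcal S$ of shapes is *closed* if $H\preceq H'\in\mathcal S$ implies $H\in\mathcal S$. The languages of the automata with shapes in $\mathcal S$ form the class $\mathbf{AUT}(\mathcal S)$.

In Section 2, we determine the closed classes that have an R.S. The obstructions are fans, which are the graphs obtained by unrolling a self arc.

In Section 3, we construct an expansion procedure and a text generator. With them we show that a decidable closed class has a Gold system if and only if it does not allow one self arc to be unrolled without bound.

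In Section 4, we treat classes of undirected graphs closed under topological minors. For $k\ge3$ there are exactly three cases.

| The class of graphs | Representation |
|---|---|
| contains all fans | no R.S., even by coding |
| omits a fan, contains all combs | Gold system, of best size between $2^{\Omega(\sqrt n)}$ and $2^{2^{O(n)}}$ |
| omits a fan and a comb | Gold system with $f$ and $g$ in polynomial time |

In the second case the best size is $2^{n^{\Theta(1)}}$ for every minor-closed class, and $2^{\Theta(2^n)}$ for the graphs of maximum degree three. We do not determine it for every class in that case, nor do we locate the polynomial boundary for $k=2$.

Several related works supply tools. Angluin [1] characterized identification from positive data by tell-tale sets. The texts of a Gold system are the positive characteristic sets of Mousawi and Zilles [12], and our lower bounds use the non-clashing condition studied in [11]. Our procedure reads a text only through the lengths of shortest completions. This is a weak form of the correction queries of [4], which were applied to reversible languages in [13] and compared with texts in [14]. The last stage of the procedure is essentially Angluin's method [2]. The conversion of a query algorithm into a sample follows Goldman and Mathias [9]. For graph terminology and Menger's theorem, see [5].

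## 2. Fundamental Results

DEFINITIONS. The *depth* $\delta(q)$ of a node $q$ is the length of a shortest directed path from $q$ to *end*.

Let $e=(y,z)$ be an arc of a shape $H$. The shape $H[e,m]$ is obtained by replacing $e$ with new nodes $p_1,\dots,p_m$ and the arcs

$$y\to p_1\to\cdots\to p_m,\qquad p_i\to z\quad(1\le i\le m).$$

A class $\mathcal S$ has *unbounded fans* if, for some $H$ with out-degrees at most two and some $e$, it contains $H[e,m]$ for all $m$. The fans are *straight* if $H$ is a directed path with one or two arcs and $e$ is its first arc. Note that $H[e,m]\preceq H[e,m+1]$.

The first lemma is a finite form of the star-comb lemma [5].

LEMMA 1. *Let a tree be directed away from its root, with at most $k$ children per node and at least $(k+1)^m$ marked nodes. Then it has a directed path through distinct nodes $p_0,\dots,p_m$, and disjoint directed paths, possibly trivial, from each $p_i$ to a marked node, which meet the first path only in $p_i$.*

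PROOF. For $m=0$, take a marked node. For $m>0$, let $p_0$ be the last node whose subtree contains all the marks. Some child of $p_0$ has at least $((k+1)^m-1)/k\ge(k+1)^{m-1}$ marks in its subtree, and we apply induction there. By the choice of $p_0$, either $p_0$ is marked or the subtree of another child contains a mark. ∎

LEMMA 2. *Put $M=d+kd(k+1)^m$ and $N(d,m)=dM^d$. Suppose that an automaton has more than $N(d,m)$ states of depth at most $d$. Then $H[e,m]\preceq$ its shape, for some $H$ with at most $2d+2$ nodes and out-degrees at most two. If the automaton is acyclic, the fan can be taken straight.*

PROOF. Some node $z$ of depth less than $d$ has more than $M$ predecessors in the shape. Otherwise at most $M+\dots+M^d$ states would have depth at most $d$. Mark the predecessors of $z$, and let $Z$ be a shortest path from $z$ to *end*. It contains at most $d-1$ states.

Take a spanning tree $T$ of the states, directed away from the initial state. The forest $T-Z$ has at most $kd$ components, so one of them has at least $(k+1)^m$ marks. Apply Lemma 1 to that component, and let $P$ be the path in $T$ from the root to $p_0$.

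The union of $P$, $Z$ and an arc $e=(p_0,z)$ is a shape $H'$ with out-degrees at most two. The paths of Lemma 1 avoid $Z$ and meet $P$ only in $p_0$. Hence a subdivision of $H'[e,m]$ occurs in the given shape. Shorten each maximal stretch of inner nodes of $P$ outside $Z$ to a single node. There are at most $d$ such stretches, so the resulting shape $H$ has at most $2d+2$ nodes.

In an acyclic automaton $P$ and $Z$ are disjoint. Then $H'$ is a path, and $H'[e,m]$ is a subdivision of a straight fan. ∎

The next proof combines Lemma 2 with the descent and coding arguments of [10].

THEOREM 1. *For a closed class $\mathcal S$, the class $\mathbf{AUT}(\mathcal S)$ has an R.S. if and only if $\mathcal S$ does not have unbounded straight fans.*

PROOF. Suppose that $\mathcal S$ has unbounded straight fans, where $H$ has one arc. Label the path $\mathit{root}\to p_1\to\cdots\to p_m$ by $a$. Deleting arcs and nodes gives automata for all nonempty finite subsets of $a^+$. A self arc gives automata for $a^+$ and $aa^+$. If $H$ has two arcs, we get the same languages followed by $b$, and the argument is the same.

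An encoder $f$ is injective, and no infinite language is one of its values. Thus the decreasing sequence $a^+,f(a^+),f(f(a^+)),\dots$ cannot repeat, and it must reach the empty set. The same holds for $aa^+$. Following the two sequences backward from the empty set gives $a^+=aa^+$, a contradiction.

Conversely, choose $m$ for which neither straight fan is in $\mathcal S$. Enumerate the infinite regular languages effectively, without repetition, as $x_1,x_2,\dots$. Find $uv^*w\subseteq x_j$ with $v\ne\lambda$, and put

$$D_j=\{uv^iw:0\le i\le N_j\},$$

where $N_j\ge N(|w|+1,m)$ and $N_1<N_2<\cdots$. Every automaton for $D_j$ is acyclic. In it, the words $uv^i$ lead to $N_j+1$ distinct states of depth at most $|w|+1$. By Lemma 2, $D_j\notin\mathbf{AUT}(\mathcal S)$.

Define $f(x_j)=D_j$, and $f(x)=x$ for finite $x$. Define $g(D_j)=x_j$, and $g(D)=D$ for every other nonempty $D$. The decoder is recursive because the cardinalities of the $D_j$ increase. ∎

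In a Gold system, decoding $f(x)\cup f(x')$ shows that

$$f(x)\subseteq x'\ \text{ and }\ f(x')\subseteq x\quad\Longrightarrow\quad x=x'. \tag{1}$$

THEOREM 2. *If $\mathcal S$ has unbounded fans, then $\mathbf{AUT}(\mathcal S)$ has no Gold system and is not identifiable in the limit from positive data, even by nonrecursive functions.*

PROOF. Label $H[e,1]$ deterministically, using $b$ or $\#$ on $p_1\to z$. Add a self arc labelled $a$ at $p_1$, and let $x$ be the accepted language. Let $x_m$ consist of the words of $x$ whose runs never use this self arc $m$ times in succession. Unrolling the self arc gives an automaton for $x_m$ of shape $H[e,m]$.

We have $x_1\subsetneq x_2\subsetneq\cdots$, with union $x$. Hence $f(x)\subseteq x_m$ for some $m$, contrary to (1). By Gold's argument [7], a class containing such a chain and its union is not identifiable from positive data. ∎

EXAMPLE. Let $H$ have the arcs $\mathit{root}\to\mathit{end}$, $\mathit{root}\to y$ and $e=(y,\mathit{root})$. Take the closed class generated by the shapes $H[e,m]$. In each member, the only path from *root* to *end* is a single arc, so there are no straight fans. This class has an R.S. but no Gold system.

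## 3. Bounded Automata

We now show that Theorem 2 describes the only obstruction for closed classes.

DEFINITIONS. Let $\ell$ be a nondecreasing function. An automaton is *$\ell$-bounded* if, for every $d$, each directed path through distinct states of depth at most $d$ has at most $\ell(d)$ states. For a set $D$ of words, put

$$\delta_D(u)=\min\{|v|+1:uv\in D\},$$

with $\min\emptyset=\infty$.

In every automaton for $x$, the state reached by $u$ has depth $\delta_x(u)$. In particular, all depths are at most $n(x)$.

A single positive example can establish a depth: once a shortest completion of $u$ is in the text, no further positive example changes it. The following procedure uses only this information. It has access to a function $\delta$, and $E(D)$ denotes its output for $\delta=\delta_D$. Words are ordered by length and then lexicographically.

EXPANSION PROCEDURE $E$.

R1: Start with $U=\{\lambda\}$. Examine the words $w=u\sigma$, with $u\in U$ and $\sigma\in\Sigma$, once each and in increasing order. Add $w$ to $U$ if $\delta(w)<\infty$ and $w$ passes an *admission test*. The test may use the values of $\delta$ on $U\cup\{w\}$.

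R2: Start with $V=\{\lambda\}$. Write $u\equiv u'$ if $\delta(uv)=\delta(u'v)$ for all $v\in V$. While there are $u\equiv u'$ in $U$, $\sigma\in\Sigma$ and $v\in V$ with $\delta(u\sigma v)\ne\delta(u'\sigma v)$, add the least such $\sigma v$ to $V$.

R3: Take the classes of $U$ as states, with initial state $[\lambda]$. Make $[u]$ final if $\delta(u)=1$. Create $[u]\xrightarrow{\sigma}[u']$ if $u\sigma\equiv u'$. If the result is not an automaton, return a fixed automaton.

For nonempty finite $D$, all words of $U$ are prefixes of words of $D$, and each round of R2 splits a class of $U$. Thus $E(D)$ always halts. It takes time polynomial in $\|D\|$ if the admission test does.

TEXT GENERATOR $G$.

Run $E$ with $\delta=\delta_x$. Whenever it asks for a value $\delta_x(w)$ that is finite, put into $G(x)$ the least word of $x$ with prefix $w$.

FACT. *If $G(x)\subseteq D\subseteq x$, then $E$ makes the same computation with $\delta_D$ as with $\delta_x$.*

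Indeed, $D\subseteq x$ gives $\delta_D\ge\delta_x$, and $G(x)\subseteq D$ gives equality on every word asked.

LEMMA 3. *Suppose that R1, run with $\delta_x$, stops with a set $U$ such that every nonempty derivative of $x$ is $\partial_ux$ for some $u\in U$. Then $E(D)$ is the minimal automaton of $x$ whenever $G(x)\subseteq D\subseteq x$. Moreover, $\|G(x)\|=O(n^2|U|^2)$, where $n=n(x)$.*

PROOF. By the Fact, we may use $\delta_x$. The relation $u\equiv u'$ then depends only on $\partial_ux$ and $\partial_{u'}x$, so it is an equivalence on derivatives. Since $\lambda\in V$, the empty derivative is alone in its class, and equivalent derivatives agree on whether they contain $\lambda$. When R2 stops, every $\partial_\sigma$ preserves the equivalence. Hence equivalent derivatives are equal, and R3 gives the minimal automaton.

There are fewer than $n$ rounds, so $V$ has at most $n$ words, each shorter than $n$. Since $U$ is prefix-closed, $G(x)$ has at most $(k+1)n|U|$ words, each of length at most $|U|+2n$. ∎

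EXAMPLE. The states of a stem automaton have distinct depths. Admit $w$ when $\delta(w)$ does not yet occur on $U$. Then $U$ consists of the prefixes of the stem word, and Lemma 3 gives a polynomial-time Gold system. So the class of [10] does not need negative samples to have Gold's property.

THEOREM 3. *For each recursive nondecreasing $\ell$, the languages of the $\ell$-bounded automata have a Gold system of size $O(n^2k^{2\ell(n)})$.*

PROOF. Admit $w$ if $|w|<\ell(d)$, where $d$ is the largest value of $\delta$ on the prefixes of $w$. With $\delta=\delta_x$ we have $d\le n(x)$, so $|U|\le k^{\ell(n(x))}$.

Take an $\ell$-bounded automaton for $x$. A shortest word leading to a given state visits no state twice. Therefore this word and all its prefixes enter $U$, and Lemma 3 applies. ∎

COROLLARY. *Fix $\Delta$. The automata in which every node, including* end, *has at most $\Delta$ predecessors have a Gold system of size $2^{2^{O(n)}}$. Its decoder takes time polynomial in its input.*

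PROOF. At most $(\Delta+1)^d$ states have depth at most $d$. ∎

Each class of $j$-reversible [3] or function distinguishable [6] languages lies in one of these classes. In those families only boundedly many derivatives of a language contain a given word, and this bounds the in-degrees of its minimal automaton. The Corollary needs no such condition.

We can now state the representation theorem for shapes.

THEOREM 4. *For a decidable closed class $\mathcal S$, the following are equivalent.*

1. *$\mathcal S$ does not have unbounded fans.*
2. *$\mathbf{AUT}(\mathcal S)$ has a Gold system.*
3. *$\mathbf{AUT}(\mathcal S)$ is identifiable in the limit from positive data.*

*For an arbitrary closed class, the same holds if nonrecursive functions are allowed.*

PROOF. We have seen that 2 implies 3. By Theorem 2, 3 implies 1.

Assume 1. There are finitely many shapes $H$ with at most $2d+2$ nodes and out-degrees at most two. Hence there is a least $m(d)$ such that $H[e,m(d)]\notin\mathcal S$ for all these $H$ and all their arcs $e$. By Lemma 2, every automaton with shape in $\mathcal S$ is $\ell$-bounded for $\ell(d)=N(d,m(d))$. The construction of Theorem 3 now gives 2. It is recursive when $\mathcal S$ is decidable, since $m(d)$ can then be found by search. ∎

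## 4. Sizes of Texts

DEFINITIONS. The *graph* of an automaton is the simple undirected graph underlying its shape, including *end*. Let $\mathcal G$ be a class of graphs closed under topological minors. The shapes with graphs in $\mathcal G$ form a closed class, and we write $\mathbf{AUT}(\mathcal G)$ for its languages.

The *fan* $F_m$ is a path of $m$ nodes together with one node adjacent to them all. The *comb* $C_r$ is a path of $r$ nodes with a separate pendant path of $r$ edges attached to each.

LEMMA 4. *If $F_m\notin\mathcal G$, the automata with graphs in $\mathcal G$ have bounded degree.*

PROOF. Out-degrees are at most $k+1$. Suppose that a node $z$ has at least $(k+1)^{m+1}$ predecessors other than itself. For the spanning tree $T$ of Lemma 2, the forest $T-z$ has at most $k+1$ components. One of them contains $(k+1)^m$ predecessors of $z$. Lemma 1 then gives a subdivision of $F_m$, a contradiction. ∎

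To obtain small texts, we shall show that a short record of a word determines the state it reaches when combs are also excluded.

Fix constants $W$ and $\gamma$. For a word $u=\sigma_1\cdots\sigma_t$ of finite depth, put $d_i=\delta(\sigma_1\cdots\sigma_i)$ for $0\le i\le t$. Call $u$ *thin* if no value occurs more than $W$ times among the $d_i$.

Given a set $X$ of depths, cut $u$ at the positions $0$, $t$ and all $i$ with $d_i\in X$. The *$X$-signature* of $u$ lists, in order, one record for each piece between consecutive cuts $i<j$:

- if $j-i\le\gamma+1$, the word $\sigma_{i+1}\cdots\sigma_j$;
- otherwise, the letter $\sigma_{i+1}$, the word $\sigma_{j-\gamma}\cdots\sigma_j$, and the depths $d_{j-\gamma-1},\dots,d_{j-1}$.

LEMMA 5. *For all $\Delta,r\ge2$ there are $W$ and $\gamma$ with the following property. Let the graph $\Gamma$ of an automaton have maximum degree at most $\Delta$ and contain no subdivision of $C_r$. Then at most $W$ states have any given depth. Moreover, there is a set $X$ of at most $\gamma$ depths such that thin words with equal $X$-signatures lead to the same state.*

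PROOF. *Step 1: trees and spiders.* In a rooted spanning tree of $\Gamma$, call a node *long* if it is the root or has a descendant at distance $r-1$. The long nodes form a subtree. No path from the root contains $r$ nodes with two or more long children each, since these would give a subdivision of $C_r$. Thus the subtree has at most $\Delta^r$ leaves and fewer than $\Delta^r$ branching nodes.

A *spider* consists of three paths of $r$ edges that share one end, its centre, and are otherwise disjoint. Any family of disjoint spiders extends to a spanning tree of $\Gamma$. In that tree each centre has at least two long children. Hence the family has fewer than $\Delta^r$ members.

Now let $T$ be a spanning tree rooted at *end*, in which the parent of each state has depth one less than that state. Let $T'$ be its subtree of long nodes. At most $\Delta^r$ long nodes have any given depth. Every node of depth $d$ has a long ancestor of depth $\max(0,d-r+1)$. Therefore $W=\Delta^{2r}$ satisfies the first assertion.

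*Step 2: the exceptional depths.* Let $Z$ consist of *end*, the leaves and branching nodes of $T'$, and the nodes of a maximal family of disjoint spiders. Then every spider meets $Z$.

Call a node *ordinary* if its distance from $Z$ in $\Gamma$ exceeds $2r$. Let $X$ be the set of depths of the other nodes. Both $|Z|$ and $|X|$ are bounded in terms of $\Delta$ and $r$. Choose $\gamma$, depending only on $\Delta$ and $r$, so that

$$\gamma\ge|X|\qquad\text{and}\qquad\gamma\ge W(3r^2+r).$$

The components of $T'-Z$ are called *tracks*. Each is a path along which the depth increases by one at every step.

The *foot* $\varphi(p)$ of a node $p$ is its nearest long ancestor, possibly $p$ itself. The *stalk* of $p$ is the path in $T$ from $p$ to $\varphi(p)$, and has fewer than $r$ edges. If $p$ is ordinary, its stalk avoids $Z$, and its foot lies on a track extending at least $r$ edges in both directions. Let $I(p)$ be the segment of that track within $r$ edges of $\varphi(p)$.

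*Step 3: adjacent ordinary nodes $p,q$ have their feet on the same track, and $|\delta(p)-\delta(q)|\le3r$.*

It suffices to show that $I(p)$ meets $I(q)$. If not, the two stalks are disjoint. Go from $\varphi(p)$ along its stalk to $p$, then to $q$, along its stalk to $\varphi(q)$, and along one half of $I(q)$. This path and the two halves of $I(p)$ contain a spider avoiding $Z$, which is impossible.

*Step 4: merging.* Let $p_0,\dots,p_t$ and $q_0,\dots,q_t$ be walks in $\Gamma$ through ordinary nodes, where a step may stay in place. Assume that all their feet lie on one track $P$, that $\delta(p_i)=\delta(q_i)$ for all $i$, and that

$$\delta(p_0)-\delta(p_t)\ge3r^2+r.$$

We claim that $p_i=q_i$ for some $i$.

Let $Q$ be the union of $P$, the two walks, and the stalks of their nodes. It avoids $Z$, and each of its edges changes the depth by at most $3r$. Put $\alpha=\delta(p_0)-r$ and $\beta=\delta(p_t)$. Let $P^+$ and $P^-$ be the parts of $P$ of depth at least $\alpha$ and at most $\beta$, respectively. They contain $\varphi(p_0)$ and $\varphi(p_t)$, respectively.

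Suppose that $Q$ has two disjoint paths from $P^+$ to $P^-$, each meeting $P^+$ only in its first node. Each has at least $r$ edges, because $\alpha-\beta\ge3r^2$. Let their first nodes be $y$ and $y'$, with $\delta(y)>\delta(y')$.

The neighbours of $y$ on $P$ lie in $P^+$, so the first edge at $y$ is not an edge of $P$. Thus $y$ is the foot of a node of one of the walks, and $P$ continues for $r$ edges beyond $y$, away from $y'$. This continuation is one leg of a spider with centre $y$. The path starting at $y$ supplies a second leg. The route along $P$ to $y'$, followed by the other path, supplies a third. The spider avoids $Z$, a contradiction.

By Menger's theorem, one node $z$ therefore meets all paths from $P^+$ to $P^-$ in $Q$. Considering $P$ itself gives $\beta\le\delta(z)\le\alpha$. Let $i$ be the first index with $\delta(p_i)\le\delta(z)$. Walk from $\varphi(p_0)$ along its stalk to $p_0$, then along the given walk to $p_i$, and then along $T$ toward *end* until $P^-$ is reached.

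This walk lies in $Q$, so it meets $z$. All its nodes before $p_i$ have depth greater than $\delta(z)$, and all those after $p_i$ have depth less than $\delta(z)$. Hence $p_i=z$. The same argument, with the same $i$, gives $q_i=z$.

*Step 5: signatures.* Take two thin words with equal $X$-signatures. We show by induction that their runs agree at corresponding cuts. This is clear across a piece recorded in full.

For a longer piece, both runs enter the same state after its first letter. All states strictly inside the piece are ordinary. By Step 3, their feet lie on a single track common to both runs.

The runs have equal depths at the $\gamma+1$ recorded positions. Since the words are thin, more than $3r^2+r$ distinct depths occur there. Thus two of these positions differ in depth by at least $3r^2+r$. Apply Step 4 between them, reversing both walks if necessary. The runs agree at some recorded position. Their remaining letters in the piece are equal, so they also agree at the next cut. ∎

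THEOREM 5. *Let $\mathcal G$ be closed under topological minors.*

(a) *If $\mathcal G$ contains all fans, then $\mathbf{AUT}(\mathcal G)$ has no R.S.*

(b) *If $\mathcal G$ omits a fan, then $\mathbf{AUT}(\mathcal G)$ has a Gold system of size $2^{2^{O(n)}}$. If it also contains all combs and $k\ge3$, every Gold system has size $2^{\Omega(\sqrt n)}$.*

(c) *If $\mathcal G$ omits a fan and a comb, then $\mathbf{AUT}(\mathcal G)$ has a Gold system of polynomial size, with $f$ and $g$ computable in polynomial time. The polynomials depend on $\mathcal G$ and $k$.*

PROOF. (a) When $H$ is a single arc, the graph of $H[e,m]$ is a subgraph of $F_{m+1}$. Apply Theorem 1.

(b) The upper bound follows from Lemma 4 and the Corollary.

For the lower bound, let $a$ and $b$ push themselves on a stack of height at most $m$, and let a third letter $c$ pop it. For $w\in\{a,b\}^m$, let $x_w$ consist of the legal sequences of operations that start and finish with the empty stack and never make its content equal to $w$.

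An automaton for $x_w$ need only remember the pair $(i,j)$, where $j$ is the height and $i$ is the length of the longest common prefix of the content and $w$. Here $0\le i<m$ and $i\le j\le m$, so there are $m(m+3)/2$ states. The graph is the path

$$\mathit{end},\ (0,0),\ (1,1),\ \dots,\ (m-1,m-1),$$

with the pendant path $(i,i+1),\dots,(i,m)$ attached at $(i,i)$. It is a subgraph of $C_{m+1}$.

The $2^m$ languages $x_w$ are distinct. A word $u\in x_w$ lies outside $x_{w'}$ only if it produces the content $w'$, which happens for at most $|u|$ choices of $w'$. By (1), for each pair $w\ne w'$, the text of one language contains a word outside the other. Hence

$$\sum_w\|f(x_w)\|\ge\binom{2^m}{2}.$$

It follows that $s(m(m+3)/2)\ge(2^m-1)/2$.

(c) Take $W$ and $\gamma$ from Lemmas 4 and 5. Admit $w$ if it is thin and, for some set $Y$ of at most $\gamma$ depths occurring on $U\cup\{w\}$, its $Y$-signature differs from that of every word already in $U$. This test takes polynomial time.

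Run R1 with $\delta_x$, and put $n=n(x)$. There are $n^{O(1)}$ possible sets $Y$. For each of them, a thin word has at most $\gamma W+1$ pieces, and so there are $n^{O(1)}$ signatures. Distinct admissions use distinct pairs of a set and a signature. Thus $|U|=n^{O(1)}$.

Take an automaton for $x$ with graph in $\mathcal G$, and let $X$ be given by Lemma 5. We show by induction that the least word $w$ leading to any given state enters $U$. Its proper prefixes are the least words for their own states, so $w$ is examined. It visits no state twice, so it is thin.

All words already in $U$ are smaller than $w$ and therefore lead to other states. By Lemma 5, their $X$-signatures differ from that of $w$. Let $Y$ consist of the members of $X$ that occur on $U\cup\{w\}$. Replacing $X$ by $Y$ changes none of these signatures, so $w$ is admitted.

Lemma 3 now shows that $(G,E)$ is a Gold system of polynomial size. The function $\delta_x$ is computable in polynomial time from any automaton for $x$, so both maps take polynomial time. ∎

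Finally, both single and double exponential growth occur in case (b).

THEOREM 6.

(a) *If $\mathcal G$ is minor-closed and omits a fan, then $\mathbf{AUT}(\mathcal G)$ has a Gold system of size $2^{n^{O(1)}}$.*

(b) *For the graphs of maximum degree at most three, there is a Gold system of size $2^{O(2^n)}$, and every Gold system satisfies $s(n)\ge2^{2^{n-4}}$ for $n\ge4$.*

PROOF. (a) Let $F_m\notin\mathcal G$. By Theorem 3, it suffices to prove that the automata are $\ell$-bounded for $\ell(d)=(4d)^{2m+1}$.

Suppose that the graph has a path $P$ of $(4d)^{2m+1}$ edges whose nodes have depth at most $d$. Any two of these nodes are joined in the graph by a path of length at most $2d$. Number the nodes of $P$ consecutively. A *chord* is a path with its ends on $P$ and no inner node on $P$.

Let $I$ be an interval of $P$ of length $4dh$, with $h\ge2$. Follow a path of length at most $2d$ from the midpoint of $I$ to one of its ends. Stop at the first node of $P$ that is not interior to $I$. The part traversed consists of at most $2d$ chords, whose spans together cover half of $I$. Hence some chord starts at an interior node $i$ of $I$ and spans a subinterval of $I$ of length $h$ with one end at $i$.

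Start with $I=P$, and repeat this step inside the subinterval just found, $2m$ times in all. At least $m$ of the chords point in the same direction, say to the right. Their starts satisfy $i_1<\dots<i_m$, and all their other ends lie to the right of $i_m$. The inner nodes of these chords, together with the part of $P$ to the right of $i_m$, form a connected set. This set is disjoint from $[i_1,i_m]$ and adjacent to every $i_j$. Thus $F_m$ is a minor, a contradiction.

(b) At most $3\cdot2^d$ nodes lie within distance $d$ of *end*, so Theorem 3 gives the upper bound.

For the lower bound, put $d=n-3$, $m=2^{d-1}$ and

$$x=\{a,b\}\,(a\{a,b\})^*\,ba^d.$$

This language has an automaton with $n$ states whose graph is a path. For $w\in\{a,b\}^m$, obtain $x_w$ from $x$ by removing the words with prefix $w_1aw_2a\cdots w_ma$.

We construct an automaton for $x_w$. Take states $p_i,q_i,p'_i,q'_i$ for $1\le i\le m$, with initial state $p_1$ and arcs

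$$p_i\xrightarrow{w_i}q_i,\quad q_i\xrightarrow{a}p_{i+1}\ (i<m),\quad p_i\xrightarrow{\bar w_i}q'_i,\quad q'_i\xrightarrow{a}p'_i,\quad p'_i\xrightarrow{a,b}q'_i,$$

where $\bar w_i$ is the other letter of $\{a,b\}$. Add a complete binary tree of height $d$, with arcs labelled $a$ directed toward its root, which is the only final state. Join the $2^d$ states $q_i,q'_i$ to distinct leaves by arcs labelled $b$. This automaton accepts $x_w$, and its graph has maximum degree three.

The $2^m$ sets $x\setminus x_w$ are nonempty and pairwise disjoint. Since $f(x_w)\subseteq x$, condition (1) forces $f(x)$ to meet each of them. Therefore $|f(x)|\ge2^m=2^{2^{n-4}}$. ∎

## References

[1] D. ANGLUIN, *Inductive inference of formal languages from positive data*, Information and Control 45, 117–135 (1980).

[2] D. ANGLUIN, *A note on the number of queries needed to identify regular languages*, Information and Control 51, 76–87 (1981).

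[3] D. ANGLUIN, *Inference of reversible languages*, J. ACM 29, 741–765 (1982).

[4] L. BECERRA-BONACHE, A.H. DEDIU and C. TÎRNĂUCĂ, *Learning DFA from correction and equivalence queries*, Proc. ICGI, LNCS 4201, 281–292 (2006).

[5] R. DIESTEL, *Graph Theory*, 5th ed., Springer (2017).

[6] H. FERNAU, *Identification of function distinguishable languages*, Theoret. Comput. Sci. 290, 1679–1711 (2003).

[7] E.M. GOLD, *Language identification in the limit*, Information and Control 10, 447–474 (1967).

[8] E.M. GOLD, *Complexity of automaton identification from given data*, Information and Control 37, 302–320 (1978).

[9] S.A. GOLDMAN and H.D. MATHIAS, *Teaching a smarter learner*, J. Comput. System Sci. 52, 255–267 (1996).

[10] M. HARAGUCHI and S. IIMORI, *Representation systems of automata by their texts*, Rep. Fac. Sci. Kagoshima Univ. (Math., Phys. & Chem.) 13, 47–54 (1980).

[11] D. KIRKPATRICK, H.U. SIMON and S. ZILLES, *Optimal collusion-free teaching*, Proc. ALT, PMLR 98, 506–528 (2019).

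[12] S.M. MOUSAWI and S. ZILLES, *Positive characteristic sets for relational pattern languages*, arXiv:2511.12039 (2025).

[13] C. TÎRNĂUCĂ and T. KNUUTILA, *Polynomial time algorithms for learning k-reversible languages and pattern languages with correction queries*, Proc. ALT, LNCS 4754, 272–284 (2007).

[14] C. TÎRNĂUCĂ and S. KOBAYASHI, *Necessary and sufficient conditions for learning with correction queries*, Theoret. Comput. Sci. 410, 5145–5157 (2009).
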